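# Lower Bounds for Reducing Binary MRFs to the First-Order Case with Monotone or Independent Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ishikawa's reduction writes a positive monomial of degree $d$ as the minimum of a quadratic function over $\lfloor (d-1)/2\rfloor$ auxiliary variables. A later formula needs only $\lceil\log_2 d\rceil-1$, but loses two properties: that every term containing an auxiliary variable is submodular, and that the auxiliary variables do not interact. We ask whether either property can be kept with fewer variables. For the first, we prove that Ishikawa's count is exactly optimal. This holds, more generally, whenever the optimal auxiliary values can be chosen monotone after flipping variables. For the second, we prove that the count is at least the number of hyperplanes needed to slice all edges of the cube of dimension $\lfloor (d+1)/3\rfloor$. Combined with a recent slicing theorem of Xie, this raises the lower bound from logarithmic to $d^{1-o(1)}$ for arbitrary real coefficients. For bounded integer couplings the bound is linear. We also give bounds for limited interaction, for parity, and for classes of symmetric clique potentials.

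**Index Terms**—Energy minimization, pseudo-Boolean function, higher order MRFs, quadratization, lower bounds.

## 1 Introduction

A common way to minimize a higher-order Markov random field (MRF) with binary labels is to replace each clique potential by a quadratic function with auxiliary variables. A monomial with a negative coefficient needs one such variable [6], [9]. For a monomial of degree $d$ with a positive coefficient, Ishikawa [8] gave a formula with
$$n_d=\left\lfloor \frac{d-1}{2}\right\rfloor$$
variables. Boros, Crama, and Rodríguez-Heck [4] later proved that the minimum is $\lceil\log_2d\rceil-1$.

The older formula, however, has structure that the newer one lacks. Its nonsubmodular terms all join two original variables. Its auxiliary variables are also never multiplied together, so each can be optimized separately once the labeling is given. It is natural to ask whether the exponential saving is possible without giving up this structure. As far as we know, the logarithmic bound of [4] was the best lower bound under either restriction.

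In this paper, we show that each property alone rules out that saving.

- If the terms containing auxiliary variables are submodular, possibly after flipping variables, then $n_d$ auxiliary variables are necessary (Theorem 1).
- If the auxiliary variables do not interact, then at least $s(\lfloor(d+1)/3\rfloor)$ are necessary, where $s(n)$ is the least number of hyperplanes slicing every edge of the $n$-cube (Theorem 2). No symmetry, sign pattern, or bound on the coefficients is assumed. By a theorem of Xie [14], this number is $d^{1-o(1)}$.

The second bound is not a direct consequence of slicing results. A monomial vanishes on almost the whole cube, and has no visible feature there that hyperplanes would have to separate. We find the separations by examining the quadratic terms that the auxiliary variables must cancel.

The method also improves the lower bound for parity with noninteracting auxiliary variables from $\Omega(\sqrt d)$ [2] to $d^{1-o(1)}$. We do not prove a linear bound for noninteracting variables with unrestricted coefficients. One would follow from the conjecture that $s(n)=\Theta(n)$.

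**Organization of the Paper.** Section 2 gives the definitions, and Section 3 recalls the known reductions and slicing bounds. Section 4 proves the exact results. Section 5 treats noninteracting auxiliary variables. Section 6 extends the arguments to limited interaction and to other potentials. Section 7 compares them with earlier work, and Section 8 concludes.

## 2 Preliminaries

Let $\mathbb B=\{0,1\}$, ordered coordinatewise in higher dimensions. For $x\in\mathbb B^d$, put $S_1=\sum_jx_j$ and $S_2=\sum_{j<k}x_jx_k$. *Flipping* a variable means replacing it by $\bar x_j=1-x_j$. We assume $d\ge3$ throughout.

### 2.1 Reductions

A *reduction* of $f:\mathbb B^d\to\mathbb R$ with $m$ auxiliary variables is a quadratic polynomial $g$ such that
$$f(x)=\min_{w\in\mathbb B^m}g(x,w)\qquad\text{for all }x\in\mathbb B^d .$$
We write $g(x,w)=q(x)+h(x,w)$, where
$$q(x)=\sum_{j<k}q_{jk}x_jx_k,\qquad h(x,w)=\ell_0(x)+\sum_{i=1}^m w_i\ell_i(x)+\sum_{i<i'}c_{ii'}w_iw_{i'}, \tag{1}$$
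and the $\ell_i$ are affine. The function
$$H(x)=\min_w h(x,w)$$
is defined and concave on all of $\mathbb R^d$, and $f=q+H$ on $\mathbb B^d$. We denote the set of minimizing $w$ by $W(x)$.

We call a reduction

- *independent* if all $c_{ii'}$ are zero (this is called $y$-linear in [2], [3]);
- *auxiliary-submodular* if every quadratic term of $h$ has a nonpositive coefficient;
- *monotone* if, after flipping some original and auxiliary variables, one can choose $w(x)\in W(x)$ so that $x\le x'$ implies $w(x)\le w(x')$.

None of these definitions restricts $q$.

### 2.2 Submodularity and Monotonicity

The following is a special case of results of Topkis [12].

**Proposition 1.** *In an auxiliary-submodular reduction, $H$ is submodular on $\mathbb B^d$. Each $W(x)$ has a least element $w(x)$, and $x\le x'$ implies $w(x)\le w(x')$.*

**Proof.** For $w\in W(x)$ and $w'\in W(x')$, submodularity of $h$ gives
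$$h(x\wedge x',w\wedge w')+h(x\vee x',w\vee w')\le H(x)+H(x').$$
This proves the first claim. If $x\le x'$, it also forces $w\wedge w'\in W(x)$. Taking $x=x'$ shows that the least element exists. For $x\le x'$ we then have $w(x)\le w(x)\wedge w(x')$. □

Thus any reduction that can be made auxiliary-submodular by flipping is monotone.

## 3 Known Reductions and Bounds

### 3.1 Reductions of Monomials

For a negative monomial [6], [9],
$$-x_1\cdots x_d=\min_{w\in\mathbb B}w(d-1-S_1). \tag{2}$$
For a positive monomial of even degree, Ishikawa's formula [8, Theorem 1] is
$$x_1\cdots x_d=S_2+\min_{w\in\mathbb B^{n_d}}\sum_{i=1}^{n_d}w_i(4i-1-2S_1). \tag{3}$$
For odd $d$ we have $n_{d+1}=n_d$, so one may use (3) in degree $d+1$ with one variable set to 1. These reductions are both independent and auxiliary-submodular.

Rosenberg's reduction by substitution [10] is monotone, because its auxiliary variables represent products of original variables. The logarithmic reduction of [4] stores a count in binary and squares it, which creates positive products of auxiliary variables.

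### 3.2 Slicing the Cube

A hyperplane *slices* an edge of $\mathbb B^n$ if the endpoints lie strictly on opposite sides of it. Let $s(n)$ be the least number of hyperplanes that together slice every edge. Clearly $s(n)\le n$, and restriction to a facet shows that $s$ is nondecreasing. We use two results.

**Fact A** (Xie [14, Theorem 1]). *There is an absolute constant $C$ such that $s(n)>n^{1-C/\sqrt{\log n}}$ for all sufficiently large $n$.*

**Fact B** (Sauermann and Xu [11, Corollary 1.2]). *Let $B$ be a positive integer. If hyperplanes with normal vectors in $\{-B,\dots,B\}^n$ slice every edge of $\mathbb B^n$, there are at least $n/(4B)$ of them.*

According to [15], Wang and Zhang have improved Fact A to $s(n)=\Omega(n/\log n)$. We state our bounds in terms of $s$, so that any such improvement carries over.

## 4 Exact Optimality

In this section, we prove that $n_d$ is the minimum in two classes of reductions. Note that $m\ge n_d$ is equivalent to $d\le 2m+2$.

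### 4.1 Flipped Reductions

Section 5 of [8] produces many reductions of the same function. One first rewrites the function as a sum of products of variables and negated variables, and then reduces each product separately. A product of degree $e\ge3$ costs one auxiliary variable if its coefficient is negative, and $n_e$ if it is positive.

**Proposition 2.** *Every reduction of $x_1\cdots x_d$ obtained in this way costs at least $n_d$.*

**Proof.** Let $m$ be the total cost, and consider each product of degree $e\ge3$. If it contains a negated variable, set one such variable to 1, so that the product vanishes. If it has no negation and a positive coefficient, set $e-2\le2n_e$ of its variables to 1.

At most $2m$ variables have now been fixed. The product of the remaining variables equals a quadratic polynomial plus unnegated monomials with negative coefficients. By uniqueness of the multilinear representation, at most two variables remain. □

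### 4.2 Monotone Reductions

We now allow arbitrary coefficients and arbitrary products of auxiliary variables.

**Theorem 1.** *Every monotone reduction of $x_1\cdots x_d$ has at least $n_d$ auxiliary variables. In particular, this holds for every reduction that is auxiliary-submodular after flipping.*

**Proof.** After flipping, the function $f$ is the indicator of a point $\gamma\in\mathbb B^d$, and we have a nondecreasing choice $w(x)\in W(x)$.

Let $x$ have Hamming distance more than two from $\gamma$. We claim that changing one or two coordinates toward $\gamma$ gives a point $x'$ with $w(x')\ne w(x)$. The quadratic polynomial $p=g(\cdot,w(x))$ satisfies $p(x)=0$ and $p(\gamma)\ge1$. Restrict it to the subcube spanned by $x$ and $\gamma$, and use $x$ as the origin. A monomial of least degree with a nonzero coefficient identifies a point $x'$, at distance one or two from $x$, with $p(x')\ne0$. Since $x'\ne\gamma$, we have $f(x')=0$. Hence $w(x)\notin W(x')$, proving the claim.

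Start at $(0,\dots,0)$ and take such steps until the distance to $\gamma$ is at most two. Suppose this takes $a$ steps and ends at $u$. Do the same from $(1,\dots,1)$, taking $b$ steps and ending at $v$. The points visited form a chain with $u\le\gamma\le v$, and
$$d\le2a+2b+\operatorname{dist}(u,v),\qquad \operatorname{dist}(u,v)\le4 .$$
Along a chain, $w(x)$ changes at most $m$ times.

If $\operatorname{dist}(u,v)\le2$, then $a+b\le m$ gives $d\le2m+2$.

Otherwise $w(u)\ne w(v)$. Indeed, equality would make $w(x)$ constant on the subcube between $u$ and $v$. The indicator of $\gamma$ would then be quadratic on a cube of dimension at least three, which is impossible. Thus $a+b+1\le m$, and again $d\le2m+2$. □

## 5 Independent Auxiliary Variables

In an independent reduction, each $w_i$ follows the sign of $\ell_i(x)$. Different $\ell_i$ can have unrelated sign patterns, so one auxiliary variable may change many times along a chain. The preceding proof does not apply.

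There are also two quite different constructions that a lower bound must cover. In (3), every product $x_jx_k$ is present. At the other extreme, applying (2) to each product in
$$x_1\cdots x_d=x_d-\sum_{j<d}\bar x_jx_{j+1}\cdots x_d \tag{4}$$
gives an independent reduction with $d-1$ auxiliary variables and $q=0$. We treat absent products by a dimension argument and present products by slicing. A maximal matching then combines the two.

### 5.1 Absent Products

**Lemma 1.** *Let $g$ be any reduction of $x_1\cdots x_d$ with $m$ auxiliary variables. If $q_{jk}=0$ for all pairs in a set $I$ of indices, then $|I|\le m+1$.*

**Proof.** Set the variables outside $I$ to 1. Then $q$ becomes affine, so $G=q+H$ is concave on $\mathbb R^I$. It equals $\prod_{j\in I}x_j$ on $\mathbb B^I$. Jensen's inequality, applied to independent binary variables with means $p_j$, gives
$$G(p)\ge\prod_{j\in I}p_j\qquad(p\in[0,1]^I). \tag{5}$$

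Suppose $|I|\ge m+2$. Then there is a nonzero $v\in\mathbb R^I$ with $\sum_jv_j=0$ on which the linear parts of $\ell_1,\dots,\ell_m$ vanish. By (1), there is a constant $c$ such that $G(p+\tau v)=G(p)+c\tau$ for all $p$ and $\tau$. Replacing $v$ by $-v$ if necessary, assume $c\le0$.

Let $x_j=0$ where $v_j>0$, and $x_j=1$ elsewhere. Since $v$ has a positive entry, $G(x)=0$. For small $\tau>0$, the point $x+\tau v$ lies in $(0,1]^I$. By (5), $c\tau=G(x+\tau v)>0$, a contradiction. □

The reduction obtained from (4) shows that the lemma is tight.

### 5.2 Present Products

A *square* in directions $j,k$ consists of four points $x^{00},x^{01},x^{10},x^{11}\in\mathbb B^d$ that agree outside these two coordinates. The superscripts give the values of $x_j,x_k$. Put
$$\Delta f=f(x^{00})+f(x^{11})-f(x^{01})-f(x^{10}).$$

**Lemma 2.** *For any reduction of any $f$, and any square in directions $j,k$:*

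1. *if $\Delta f<q_{jk}$, then $W(x^{00})\cap W(x^{11})=\emptyset$;*
2. *if $\Delta f>q_{jk}$, then $W(x^{01})\cap W(x^{10})=\emptyset$.*

**Proof.** Suppose $w$ is optimal at both $x^{00}$ and $x^{11}$. Since $h(\cdot,w)$ is affine,
$$H(x^{00})+H(x^{11})=h(x^{01},w)+h(x^{10},w)\ge H(x^{01})+H(x^{10}).$$
Thus $\Delta f=q_{jk}+\Delta H\ge q_{jk}$. The other diagonal is treated in the same way. □

Where $f$ vanishes, the sign of $q_{jk}$ therefore selects a diagonal along which the auxiliary variables must change. The choice does not depend on the other coordinates. This lets us assemble the diagonals into a cube.

Take $n$ disjoint pairs of original variables. *Tie* each pair by imposing either $x_j=x_k$ or $x_j=\bar x_k$, and fix all remaining variables. The result is an affine copy of $\mathbb B^n$, each of whose edges is a diagonal of a square. We call it a *switching cube* if the two ends of every edge have disjoint sets $W$.

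The *interaction graph* of $g$ joins $w_i$ and $w_{i'}$ when $c_{ii'}\neq0$. If its connected components have sizes $r_1,r_2,\dots$, define
$$N(g)=\sum_a\binom{2^{r_a}}2 .$$
We always have $N(g)\ge m$, with equality for an independent reduction.

**Lemma 3.** *If $g$ has a switching cube of dimension $n$, then $N(g)\ge s(n)$.*

**Proof.** For each assignment to a component, the terms of $h$ involving that component add up to an affine function of $x$. Take the difference of these functions for every unordered pair of assignments to the same component. This gives $N(g)$ affine functions. In the independent case they are the $\ell_i$, up to sign.

The set $W(x)$ is the product of the sets of optimal assignments to the components. If $W(x)$ and $W(x')$ are disjoint, some component has no assignment that is optimal at both points. Choose one assignment optimal at $x$ and one optimal at $x'$. The corresponding difference has strictly opposite signs at $x$ and $x'$.

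Restrict the $N(g)$ functions to the switching cube and discard those that become constant. The zero sets of the others slice all its edges. □

### 5.3 General Case

**Theorem 2.** *Every reduction $g$ of $x_1\cdots x_d$ satisfies $N(g)\ge s(\lfloor(d+1)/3\rfloor)$. In particular, every independent reduction has*
$$m\ge s\!\left(\left\lfloor\frac{d+1}3\right\rfloor\right). \tag{6}$$

**Proof.** Since $d\ge3$, we have $m\ge1$. Take a maximal matching in the graph on $\{1,\dots,d\}$ whose edges are the pairs with $q_{jk}\neq0$. No edge joins two unmatched indices, so Lemma 1 shows that at most $m+1$ indices are unmatched. If none is unmatched, remove one pair from the matching. In either case we obtain
$$\nu\ge\frac{d-m-1}{2} \tag{7}$$
disjoint pairs and at least one unmatched index.

Set all unmatched variables to 0. The monomial now vanishes for every assignment to the matched variables. Tie a matched pair by $x_j=x_k$ if $q_{jk}>0$, and by $x_j=\bar x_k$ if $q_{jk}<0$. By Lemma 2 with $\Delta f=0$, this is a switching cube. Lemma 3 gives $N(g)\ge s(\nu)$.

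Let $n=\lfloor(d+1)/3\rfloor$. If $m\ge n$, then $N(g)\ge n\ge s(n)$. If $m\le n-1$, then $d-m-1\ge2n-1$, so $\nu\ge n$ and again $N(g)\ge s(n)$. □

**Corollary 1.** *Consider an independent reduction of $x_1\cdots x_d$.*

1. *With arbitrary real coefficients, $m\ge d^{\,1-O(1/\sqrt{\log d})}$.*
2. *Suppose each of $\ell_1,\dots,\ell_m$ is a real multiple of an affine function whose coefficients on $x_1,\dots,x_d$ lie in $\{-B,\dots,B\}$. Then $m\ge(d-1)/(16B+1)$.*

**Proof.** The first claim follows from (6) and Fact A. For the second, tying adds or subtracts two coefficients, so the normal vectors on the switching cube can be taken in $\{-2B,\dots,2B\}^\nu$. Fact B and (7) give $m\ge\nu/(8B)\ge(d-m-1)/(16B)$. □

With the bound of Wang and Zhang reported in [15], the first claim becomes $m=\Omega(d/\log d)$.

The restriction already matters in degree eight. It is known that $s(4)=4$ [5], and hence $s(3)=3$ because $s(4)\le s(3)+1$. By (6), Ishikawa's three variables are optimal among independent reductions of $x_1\cdots x_8$, whereas two interacting variables suffice [4].

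## 6 Generalization and Ramification

### 6.1 Limited Interaction

Theorem 2 also measures how much interaction is needed to improve on (3).

**Theorem 3.** *Let $m_r(d)$ be the least number of auxiliary variables in a reduction of $x_1\cdots x_d$ whose interaction graph has components of size at most $r$. Then*
$$\frac{2r}{4^r}\,s\!\left(\left\lfloor\frac{d+1}3\right\rfloor\right)\le m_r(d)\le r\left\lceil\frac{n_d}{2^r-1}\right\rceil .$$

**Proof.** Since $4^t/t$ increases on the positive integers, $N(g)\le m4^r/(2r)$. Theorem 2 gives the lower bound.

For the upper bound, we may assume that $d$ is even. We apply the binary encoding of [4] to blocks of (3). Divide its auxiliary variables into consecutive blocks of length $2^r-1$, the last possibly shorter. The factors $4i-1-2S_1$ increase with $i$, so an optimal assignment to a block $w_{a+1},\dots,w_{a+L}$ sets an initial segment to 1. The minimum over that block is therefore
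$$\min_{y\in\{0,\dots,L\}}y\,(4a+2y+1-2S_1).$$
Let $t=\lceil\log_2(L+1)\rceil\le r$. Substitute
$$y=\sum_{i=1}^{t-1}2^{i-1}u_i+(L-2^{t-1}+1)u_t,\qquad u\in\mathbb B^t .$$
This takes exactly the values $0,\dots,L$, and the result is quadratic. □

Fix $0<\varepsilon<1$. By Theorem 3 and Fact A, a reduction with at most $d^{1-\varepsilon}$ auxiliary variables must contain a connected group of at least $(\varepsilon/2-o(1))\log_2d$ of them. Groups of size $(\varepsilon+o(1))\log_2d$ suffice.

### 6.2 Parity

Anthony et al. [2] showed that independent reductions of parity need $\Omega(\sqrt d)$ auxiliary variables, and that $\lfloor d/2\rfloor$ suffice.

**Theorem 4.** *Every independent reduction of $f(x)=S_1\bmod2$ has at least $s(n_d)$ auxiliary variables.*

**Proof.** Take any $n_d$ disjoint pairs. Tie a pair by $x_j=x_k$ if $q_{jk}\ge0$, and by $x_j=\bar x_k$ otherwise. Parity is constant on the resulting cube. At least one variable is left over, so we can fix the remaining variables to make that constant zero. The squares containing the edges of this cube have $\Delta f=-2<q_{jk}$ for the first kind of tie, and $\Delta f=2>q_{jk}$ for the second. Lemmas 2 and 3 apply. □

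### 6.3 Symmetric Clique Potentials

Formula (3) was found by searching among expressions symmetric in the original variables [8, Section 4.1]. We now bound how much that restriction can cost for other symmetric potentials.

Let $f(x)=\varphi(S_1)$, and define
$$D_t=\varphi(t+1)-2\varphi(t)+\varphi(t-1)\quad(1\le t\le d-1),$$
$$\mu=\max_tD_t,\qquad K=\{t\mid D_t<\mu\}.$$
A square has *level* $t$ if $x^{01}$ has $t$ ones. On such a square, $\Delta f=D_t$. Split $K$ into maximal runs of consecutive integers, and let $\kappa$ be the sum of $\lceil L/2\rceil$ over their lengths $L$. Equivalently, $\kappa$ is the largest size of a subset of $K$ with no two consecutive elements. Thus $\kappa\le\lfloor d/2\rfloor$. For the positive monomial, $\kappa=n_d$.

If $K$ is empty, $f$ is already quadratic. Otherwise put $\eta=\min_{t\in K}(\mu-D_t)$.

**Theorem 5.** *Let $f$ be symmetric with $K\neq\emptyset$.*

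1. *It has a reduction with $\kappa$ auxiliary variables that is independent, auxiliary-submodular, and symmetric in $x$.*
2. *Every auxiliary-submodular reduction of any function $f'$ with $\max_x|f'(x)-f(x)|<\eta/8$ has at least $\kappa$ auxiliary variables.*
3. *Let $1\le n\le d/8$ be an integer, and suppose $D_t=\mu$ for some $n\le t\le d-n$. Then every independent reduction of $f$ has*
$$m\ge\min\left\{s(n),\ \frac{\kappa-36}{22}\right\}.$$

For the last part we need a lemma.

**Lemma 4.** *Let $G=\ell_0+\sum_{i=1}^m\min(0,\ell_i)$ with $\ell_i$ affine on $\mathbb R^e$. Suppose $G(z)=\psi(\sum_jz_j)$ on $\mathbb B^e$. Then $\psi$ has at most $11m+18$ nonzero second differences.*

**Proof.** Put $\rho=m+2$. Let $\Lambda$ be the space of vectors $v$ with $\sum_jv_j=0$ on which the linear parts of $\ell_0,\dots,\ell_m$ vanish. Then $\dim\Lambda\ge e-\rho$, and $G$ is invariant under translation by $\Lambda$. If $\Lambda=\{0\}$, then $e\le\rho$ and we are done. Otherwise let $U$ be the union of the supports of the vectors in $\Lambda$, and fix the coordinates outside $U$ to 0.

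Call $t$ *good* if some $v\in\Lambda$ with support $U$ has exactly $t$ positive entries. In that case, consider the polytope
$$P_t=\Big\{p\in[0,1]^U\ \Big|\ \sum_jp_j=t\Big\}.$$
Its vertices are binary, so concavity gives $G\ge\psi(t)$ on $P_t$. Let $z$ be the indicator of the positive entries of $v$. For small $\tau>0$, the point $z-\tau v$ lies in the relative interior of $P_t$, and $G(z-\tau v)=G(z)=\psi(t)$. A concave function that attains its minimum in the relative interior is constant. Hence
$$G\big(t\mathbf 1_U/|U|\big)=\psi(t)\qquad\text{for every good }t. \tag{8}$$

We claim that at most $3\rho$ of the integers $0,\dots,e$ are not good. Write $\Lambda=\ker M$ for a $\rho\times|U|$ matrix $M$. By Carathéodory's theorem for cones, $M\mathbf 1_U=M\lambda$ for some $\lambda\ge0$ with at most $\rho$ nonzero entries. Perturbing $\lambda-\mathbf 1_U$ within $\Lambda$ gives a vector $v^0$ with support $U$ and at most $\rho$ positive entries.

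Choose a generic $v^1\in\Lambda$ and follow $v^0\cos\theta+v^1\sin\theta$ for $0\le\theta\le\pi$. Each coordinate changes sign exactly once. Two coordinates change simultaneously only if they are proportional as linear functionals on $\Lambda$. The coordinate functionals span the dual of $\Lambda$, so there are at least $\dim\Lambda$ distinct times of change. When $c$ coordinates change together, the number of positive entries skips at most $c-1$ integers. This number therefore passes from at most $\rho$ to at least $|U|-\rho$ while skipping at most $|U|-\dim\Lambda$ integers. The number of levels that are not good is at most
$$2\rho+(e-|U|)+(|U|-\dim\Lambda)\le3\rho .$$

Consequently, at most $9\rho$ second differences involve a level that is not good. By (8), any other nonzero second difference, centered at $t$, requires a breakpoint of $\tau\mapsto G(\tau\mathbf 1_U/|U|)$ in $(t-1,t+1)$. There are at most $m$ breakpoints, and each lies in at most two such intervals. The total is at most $9\rho+2m=11m+18$. □

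**Proof of Theorem 5.**

*Part 1.* Put $a_t=\mu-D_t$. Comparing second differences shows that $f$ differs from
$$\mu S_2+\sum_{t\in K}a_t\min(0,t-S_1)$$
by an affine function of $S_1$. Because $S_1$ is an integer, two consecutive terms of the sum equal
$$\min_{w\in\mathbb B}w\{a_t(t-S_1)+a_{t+1}(t+1-S_1)\}.$$
Pair the terms within each run, and use one variable for any term left over.

*Part 2.* On every square, $|\Delta f'-\Delta f|<\eta/2$. Proposition 1 gives $\Delta H\le0$, so $q_{jk}\ge\Delta f'$ on every square in directions $j,k$. Using a level at which $D_t=\mu$, we obtain $q_{jk}>\mu-\eta/2$ for all pairs. On a square with level in $K$, we have $\Delta f'<\mu-\eta/2<q_{jk}$.

Let $z^0<\dots<z^d$ be a maximal chain in $\mathbb B^d$. By Lemma 2, $w(z^{t-1})\ne w(z^{t+1})$ for each $t\in K$. Choose $\kappa$ such levels with no two consecutive. The nondecreasing vector $w(z^t)$ then changes at least $\kappa$ times, so $m\ge\kappa$.

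*Part 3.* Suppose $m<s(n)$. There cannot be $n$ disjoint pairs with $q_{jk}>\mu$, since tying them by $x_j=x_k$ would give a switching cube. Nor can there be $n$ disjoint pairs with $q_{jk}<\mu$. In that case we could tie them by $x_j=\bar x_k$ and set exactly $t-n$ of the other variables to 1, where $t$ is the level in the hypothesis. All relevant squares would have $\Delta f=\mu>q_{jk}$, again giving a switching cube.

Take a maximal matching for each of these two kinds of pair, and let $J$ be the set of their endpoints. Then $|J|\le4n-4<d/2$, and $q_{jk}=\mu$ for all pairs outside $J$. Fix the variables in $J$, and subtract from $f$ the sum of $\mu x_jx_k$ over the remaining pairs. The result satisfies the hypotheses of Lemma 4.

If all variables in $J$ are set to 0, its second differences are $D_t-\mu$ for $1\le t\le d-|J|-1$. If all are set to 1, they are $D_t-\mu$ for $|J|+1\le t\le d-1$. These ranges cover all levels. Hence $\kappa\le|K|\le22m+36$. □

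Suppose the largest second difference occurs at a level between $d/8$ and $7d/8$, as it does for majority. Then the symmetric formula is optimal among independent reductions up to a factor $d^{o(1)}$. If also $\kappa\le s(\lfloor d/8\rfloor)$, it is optimal up to a constant factor.

Ishikawa [8, Section 5.4] suggested allowing an error in exchange for fewer auxiliary variables. For the positive monomial $\eta=1$, so Part 2 shows that an error below $1/8$ saves nothing among auxiliary-submodular reductions.

## 7 Relations to Other Results

### 7.1 Lower Bounds for Reductions

The bounds of Anthony et al. [2], [3] for worst-case functions rest on counting parameters. In particular, they show that some symmetric function needs $\Omega(d/\log d)$ independent auxiliary variables, but they do not identify one. The bound in [4] applies to the monomial and is attained, so any improvement has to use a restriction on the reduction.

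Counting changes along a chain, as in Theorem 1, is the classical way to bound slicing by hyperplanes with nonnegative normals; see [1], [7]. Here the chain must be chosen from the reduction itself, and the auxiliary values need not be threshold functions. The expansion in Part 1 of Theorem 5 follows [2]. For concave cardinality potentials, the corresponding construction by piecewise linear interpolation appears in [13].

### 7.2 Slicing

The connection between independent reductions and slicing is due to Anthony et al. [2, Theorem 5.6]. They observed that parity is not quadratic on any three-dimensional face, so every such face must be sliced. For a monomial, that argument reaches only the faces containing $(1,\dots,1)$, and one hyperplane slices all of them.

Lemmas 1 and 2 supply the missing steps. A reduction with few auxiliary variables must contain many disjoint products of original variables. Cancelling those products forces a change along a prescribed diagonal of each square. Both steps use the concavity of $H$. The bounds on $s(n)$ themselves are entirely those of the cited authors.

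## 8 Conclusions

We have shown that Ishikawa's $\lfloor(d-1)/2\rfloor$ auxiliary variables are exactly optimal among monotone reductions of a positive monomial. These include all reductions whose terms containing auxiliary variables can be made submodular by flipping. Among independent reductions, his count is optimal up to a factor $d^{o(1)}$, and up to a constant factor for bounded integer couplings. A reduction of logarithmic size must therefore, for large $d$, give up both properties.

We know no independent reduction with fewer than $n_d$ auxiliary variables, and whether one exists remains open. Our proof uses only the fact that certain edges are sliced. The exact cancellation of the quadratic terms is a stronger condition, and may give a linear bound without settling the slicing conjecture.
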